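\documentclass{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\pr}{\mathrm{pr}}
\newenvironment{remark}{\par\noindent{\sc Remark.} }{\par}

\title{Prescribing noise-induced behaviors in one inhibitory population of nonlinear neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Additive noise can make a large network of firing-rate neurons oscillate. We ask which other collective behaviors it can create, and how they can depend on its intensity. We consider one population of identical scalar neurons with constant input and inhibitory coupling through a fixed strictly increasing sigmoid, assumed to be $o(1/|x|)$ at $-\infty$. Only the intrinsic drift of the neuron is free. Without noise, such a network is a gradient system. Take any compact interval of positive noise levels and any smooth family of diffeomorphisms of a closed manifold indexed by that interval. We construct a smooth, compactly supported modification of the linear leak for which the mean field equation has, at each of these noise levels, a locally attracting invariant manifold whose return map is as $C^r$-close as desired to the prescribed diffeomorphism. Countably many prescriptions, on disjoint intervals decreasing to zero, can be met by one smooth drift, which is then not globally Lipschitz. Hence there is a single neuron model whose population displays, as the noise tends to zero, the suspension of every structurally stable diffeomorphism of every closed manifold, up to topological equivalence. The drifts we construct are steep and the collective rhythms are slow.
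\end{abstract}

\begin{AMS}
35Q84, 37D10, 37D45, 60K35, 92B20
\end{AMS}

\section*{Introduction}
The independent fluctuations of many coupled neurons do not simply average out. They shape the distribution of the membrane potentials, and through it the current that every neuron receives. The noise intensity is thus a bifurcation parameter of the mean field equations. Touboul, Hermann and Faugeras \cite{THF} made this explicit for firing-rate neurons with linear intrinsic dynamics, whose mean field solutions are Gaussian. With two populations they found cycles that are created, and later destroyed, by increasing noise. With one population their equations reduce asymptotically to a scalar ordinary differential equation and cannot oscillate. They suggested that a nonlinear intrinsic dynamics might remove this obstruction, and that noise-induced transitions should extend well beyond their solvable model.

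The mathematical work on this phenomenon concerns mostly periodic solutions, and goes back to Scheutzow \cite{Sch}. Lu\c{c}on and Poquet \cite{LP} treat units with slow intrinsic dynamics, including FitzHugh--Nagumo neurons. In their regime the population follows a Gaussian average of the vector field of one unit. It can therefore inherit a chaotic attractor from the unit, or cross a nearby bifurcation, but its reduced dynamics has the dimension of the unit. Marini, Andreis, Collet and Formentin \cite{MACF} study noise-induced rhythms of scalar units, using two frustrated populations and a Gaussian approximation. Cormier, Tanr\'e and Veltz \cite{CTV} prove a Hopf bifurcation in one population of neurons with resets. These results exhibit particular transitions. They leave open the range of the phenomenon: does anything restrict the attractors that noise can create, or the order in which they appear?

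We show that for attractors described by a return map there is no restriction, up to an arbitrarily small error, once the intrinsic drift may be chosen. This holds for one inhibitory population of scalar neurons, without delay, reset, adaptation or forcing. Neither the isolated neuron nor the noiseless network has any recurrent motion other than rest. Yet the return map can be prescribed as a function of the noise level on any compact range of positive levels. Moreover, one fixed drift produces every structurally stable return map at arbitrarily small noise levels.

The proof combines several known ideas. Realizing arbitrary dynamics on invariant manifolds of parabolic equations is the program of Fiedler and Pol\'a\v{c}ik \cite{FP} and of Vakulenko \cite{Vak}, who design one equation for each target. Here we have a single free function, the feedback is monotone, and the dependence on the diffusion coefficient must be controlled. We compute with firing times, as in Maass \cite{Maa}, and fold a whole network into one delayed feedback loop, as in \cite{SRVFY}; our loop is autonomous and has to generate its own clock. The loop is built from thermally activated jumps between potential wells \cite{Kra}. Finally, the noise level selects the relevant wells through a competition between depth and width. Van Enter and Ruszel \cite{vER} used this mechanism to obtain chaotic temperature dependence of Gibbs measures.

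Section \ref{sec:model} introduces the model and states the theorem, which is proved in section \ref{sec:proof}. Section \ref{sec:network} relates it to finite networks, and section \ref{sec:disc} discusses its scope.

\section{Model and mean field equation}\label{sec:model}
We fix $\tau>0$, $I\in\R$, $J<0$ and a smooth function $S:\R\to(0,1)$ with
\begin{equation}\label{eq:S}
S'>0,\qquad \lim_{x\to-\infty}|x|\,S(x)=0 .
\end{equation}
The logistic function and the Gaussian distribution function used in \cite{THF} qualify. Given independent Brownian motions and a noise level $\lambda$, the network and its mean field equation are
\begin{align}
dV^i_t&=\Big(b(V^i_t)+I+\frac JN\sum_{j=1}^N S(V^j_t)\Big)dt+\lambda\,dB^i_t,\label{eq:net}\\
d\bar V_t&=\big(b(\bar V_t)+I+J\,\E[S(\bar V_t)]\big)dt+\lambda\,dB_t.\label{eq:mfe}
\end{align}
The linear leak $b(x)=-x/\tau$ gives the one-population model of \cite{THF}.

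Write $D=\lambda^2/2$ and $b+I=-U'$. The linear leak corresponds to the potential $U_0(x)=(x-\tau I)^2/(2\tau)$. We call $b$ \emph{admissible} if it is smooth, if it equals $-x/\tau$ outside a set of finite Lebesgue measure, and if $e^{-U/D}$ is integrable for all $D>0$. The uncoupled neuron is then recurrent, with invariant probability $\pi\propto e^{-U/D}$. We use the same letter for this measure and its density. As the interaction is bounded, Girsanov's theorem and the usual contraction argument show that \eqref{eq:net} and \eqref{eq:mfe} have global solutions, unique in law.

Let $\|\cdot\|$ be the norm of $L^2(\pi)$. Let $\cL\ge0$ be the self-adjoint operator of the form $\int\psi'^2d\pi$ on $H^1(\pi)$, and define $\cB$ by $\langle\cB\rho,\psi\rangle=\int\rho\,\psi'd\pi$. After multiplying time by $D$, the Fokker--Planck equation for the density $\rho$ of $\bar V_t$ with respect to $\pi$ is
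\begin{equation}\label{eq:fp}
\dot\rho=-\cL\rho+a(\rho)\,\cB\rho,\qquad a(\rho)=\frac JD\int S\rho\,d\pi .
\end{equation}
Since $\|(1+\cL)^{-1/2}\cB\|\le1$, this is a semilinear parabolic equation, and it defines a smooth local semiflow on $\{\rho\in L^2(\pi):\int\rho\,d\pi=1\}$ \cite[Chapter 3]{Hen}. For a given bounded function $a(t)$, a solution of the linear equation with nonnegative data is nonnegative, so it dominates the minimal solution, which is the law of the diffusion. The two have the same mass and therefore coincide. Thus \eqref{eq:fp} does describe the laws of the solutions of \eqref{eq:mfe}.

\begin{definition}\label{def:real}
Let $g$ be a $C^r$ diffeomorphism of a closed manifold $M$. A semiflow \emph{realizes} $g$ if there are a $C^r$ embedding $\iota$ of $M$ into its phase space and a $C^r$ function $T:M\to(0,\infty)$ such that:
\begin{enumerate}
\item[(i)] the orbit of $\iota(z)$ first returns to $\iota(M)$ at time $T(z)$, at the point $\iota(g(z))$;
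\item[(ii)] the union $\cA$ of these orbits is asymptotically stable.
\end{enumerate}
\end{definition}

The set $\cA$ is compact, and the motion on it is the suspension flow of $g$ with roof function $T$. For \eqref{eq:fp}, stability is understood in $L^2(\pi)$.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:S} and $J<0$. Let $\Lambda_1,\Lambda_2,\dots$ be a finite or infinite sequence of compact intervals of $(0,\infty)$ with $\max\Lambda_{j+1}<\min\Lambda_j$, tending to $0$ if it is infinite. For each $j$, let $(f_\lambda)_{\lambda\in\Lambda_j}$ be a smooth family of diffeomorphisms of a closed manifold $M_j$, let $r_j\ge1$ be an integer and let $\varepsilon_j>0$.

There is an admissible drift $b$, independent of $\lambda$, such that for every $j$ and every $\lambda\in\Lambda_j$, equation \eqref{eq:fp} realizes a diffeomorphism $g_\lambda$ of $M_j$ that is $\varepsilon_j$-close to $f_\lambda$ in $C^{r_j}$. The corresponding set $\cA$ consists of probability densities. If the sequence is finite, $b(x)+x/\tau$ has compact support.
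\end{theorem}

When $M_j$ is a point we obtain a stable cycle, and when it is a finite set we obtain any number of coexisting stable cycles. An Anosov map of the torus gives a chaotic attractor. All these behaviors fit into one equation.

\begin{corollary}\label{cor:univ}
Under the same assumptions there is one admissible drift with the following property. For every closed manifold $M$, every $r\ge1$ and every nonempty open set $\mathcal U$ of $C^r$ diffeomorphisms of $M$, there are intervals of noise levels, accumulating at $0$, on which \eqref{eq:fp} realizes an element of $\mathcal U$. In particular every structurally stable diffeomorphism is realized, up to topological conjugacy, at arbitrarily small noise levels.
\end{corollary}

\begin{proof}
There are countably many closed manifolds up to diffeomorphism, and each space of $C^r$ diffeomorphisms has a countable dense subset of smooth maps $f$. List all quadruples $(M,r,f,1/l)$, with $l$ a positive integer, so that each occurs infinitely often. Apply theorem \ref{thm:main} with constant families and $\Lambda_j=[4^{-j},2\cdot4^{-j}]$.
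\end{proof}

These behaviors are entirely due to the noise. The next statement is the classical Lyapunov argument of Hopfield \cite{Hop}. It applies to empirical measures, and hence to networks of every size.

\begin{proposition}\label{pro:zero}
Let $b$ be admissible and $\lambda=0$. If the initial law in \eqref{eq:mfe} has compact support, every limit point of the law $\mu_t$ as $t\to\infty$ is a state in which all neurons are at rest.
\end{proposition}

\begin{proof}
We have $b(x)=-x/\tau$ at arbitrarily large points of both signs, so the support stays in a compact interval. Let $G'=(b+I)S'$. Then
\[
\frac d{dt}\Big[\int G\,d\mu_t+\frac J2\Big(\int S\,d\mu_t\Big)^2\Big]=\int S'\Big(b+I+J\!\int\! S\,d\mu_t\Big)^2d\mu_t ,
\]
and LaSalle's invariance principle concludes.
\end{proof}

\section{Noise-induced phenomena}\label{sec:proof}
We first realize one family of diffeomorphisms in a threshold unit with delayed inhibition. We then carry it to a finite cascade, to a birth and death chain, and to the diffusion. Until section \ref{ssec:select} we fix one interval of the theorem, and write $\Delta$ for the corresponding interval of values of $D$. The data are $f_D$, $r$, $\varepsilon$ and a manifold $M$, embedded in some $\R^d$. All estimates are uniform in $D\in\Delta$.

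We use two elementary cases of the persistence of normally attracting manifolds \cite{Fen,HPS}, proved in appendix \ref{app}. In both, $W$ is a Banach space with closed unit ball $\Ball$, and $k\ge1$.

\begin{lemma}\label{lem:graph}
Let $f$ range over a compact set of $C^{k+1}$ diffeomorphisms of a closed manifold $M$. There are $C,\epsilon_0>0$, independent of $W$, such that the following holds. If $Q:M\times\Ball\to M\times W$ is $\epsilon$-close in $C^{k+1}$ to $(z,y)\mapsto(f(z),0)$, with $\epsilon\le\epsilon_0$, there are a map $\sigma:M\to\frac12\Ball$ and a diffeomorphism $g$ with
\[
Q(z,\sigma(z))=(g(z),\sigma(g(z))),\qquad \|\sigma\|_{C^k}+\|g-f\|_{C^k}\le C\epsilon .
\]
Moreover $\|y'-\sigma(z')\|\le\frac12\|y-\sigma(z)\|$ whenever $(z',y')=Q(z,y)$.
\end{lemma}

\begin{lemma}\label{lem:slow}
Let $\Phi$ be a continuous local semiflow on $\T\times W$, where $\T$ is a torus. Suppose that $\Phi_{t_0}$ satisfies the hypothesis of lemma \ref{lem:graph} with $f=\mathrm{id}$, and that $\Phi_t(\T\times\frac12\Ball)\subset\T\times\Ball$ for $0\le t\le t_0$. Then the graph of $\sigma$ is invariant under $\Phi$. A compact invariant set that is asymptotically stable within the graph is asymptotically stable in $\T\times W$.
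\end{lemma}

\subsection{Delayed inhibition can compute with the timing of pulses}
For a kernel $K\ge0$ and a constant $\vartheta>0$, consider the threshold unit
\begin{equation}\label{eq:relay}
w(t)=\theta_D-h(t),\qquad h(t)=\int_0^\infty K(t')\,\one_{\{w(t-t')>0\}}\,dt',\qquad \theta_D=\tfrac12-\vartheta D .
\end{equation}
We call $h$ the \emph{inhibition}, and a maximal interval on which $w>0$ a \emph{pulse}.

Given phases $0<\alpha_1<\dots<\alpha_m<1$ and small numbers $\delta,\omega>0$, a point $s=(u,e)\in\R^m\times\R^m$ describes the following \emph{history}. There are exactly $m$ pulses before time $0$. The $j$th begins at $\alpha_j-1+\delta u_j$ and has length $\omega(1+\sqrt\omega\,e_j)$. We call $u_j$ its \emph{deviation}. The history generates a \emph{regular cycle} if:
\begin{itemize}
\item $h$ has a first downward crossing $T$ of the level $3m/2$ after time $1/2$;
\item in $[0,T]$, $h$ meets this level only transversally and not at time $1/2$, and crosses it downward at most once before $T$;
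\item $w(0)<0$, and $w$ has exactly $2m$ zeros in $[0,T]$, all simple.
\end{itemize}
The $m$ new pulses, seen from time $T$, then form a history $\Psi(s)$. Let $\cN$ be a closed tubular neighborhood of $M$, with projection $\pr$. All finite-dimensional spaces carry the maximum norm.

\begin{lemma}\label{lem:pulses}
Let $k\ge1$ and $\epsilon_1>0$. One can choose $m$, the $\alpha_j$, $\delta$, $\vartheta$, a number $T_0<1$, a linear map $B:\R^{2m}\to\R^d$, smooth maps $A=A_D:\cN\to\R^{2m}$, and smooth kernels $K=K_\omega\ge0$ with compact support in $(0,T_0]$, such that:
\begin{enumerate}
\item[(i)] $\|B\circ A-f_D\circ\pr\|_{C^k(\cN)}<\epsilon_1$;
\item[(ii)] for small $\omega$, every $s$ with $\operatorname{dist}(s,A(\cN))\le1$ and $Bs\in\cN$ generates a regular cycle with $T>(1+T_0)/2$, and $\Psi\to A\circ B$ in $C^k$ on this set as $\omega\to0$.
\end{enumerate}
Only $A$ depends on $D$.
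\end{lemma}

\begin{proof}
\emph{Step 1: a recursion for the deviations.} Approximate $(\xi,D)\mapsto f_D(\pr\,\xi)$ in $C^k(\cN\times\Delta)$ by a polynomial. By polarization this polynomial can be written
\begin{equation}\label{eq:ridge}
\sum_{l=1}^{l_0}\mathbf v_l\,F_l\big(\mathbf n_l\cdot(\xi,D)\big),\qquad \mathbf v_l\in\R^d,\quad \mathbf n_l\in\R^{d+1},
\end{equation}
where the $F_l$ are powers. We cut them off outside a large interval, so that $F_l\in C_c^\infty(\R)$.

Take $m=2l_0+d+3\ge6$ pulses per cycle. In order, they are a copy of the reference (pulse $1$), a sensor (pulse $2$), $l_0$ linear pulses, $l_0$ nonlinear pulses, $d$ output pulses, and the reference (pulse $m$). Let $Bs\in\R^d$ list the deviations of the output pulses minus that of the reference.

Translate time so that the reference of the history has deviation $0$, and put $\xi=Bs$. When pulse $i$ is due, let $\hat u_j$ be the deviation of the latest pulse $j$. That pulse belongs to the new cycle if $j<i$, and to the history if $j>i$. The new deviation $u_i$ will be the root of
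\begin{equation}\label{eq:gate}
G_i(u):=\mu D+\sum_{j\ne i}\kappa_{ij}(u-\hat u_j).
\end{equation}
Here $\mu>0$ is small, and the functions $\kappa_{ij}$ are zero unless specified below.

The choice $\kappa_{ij}(u)=-b_ju$, with $\sum_jb_j=1$, gives $u_i=\sum_jb_j\hat u_j+\mu D$. For $i<m$ we have $\hat u_m=0$, so the coefficient $b_m$ absorbs the constraint and every linear form is available. We proceed as follows, with another small parameter $\zeta>0$.
\begin{itemize}
\item Pulse $1$ copies the old reference, and pulse $m$ copies pulse $1$. Thus $u_1=\mu D$ and $u_m=2\mu D$.
\item For the sensor we take $\kappa_{2m}(u)=-\mu u$, which gives $u_2=D$.
\item The $l$th linear pulse reads the old outputs and the sensor. Its deviation is $\mathbf n_l\cdot(\xi,D)+\mu D$.
\item If $i$ is the $l$th nonlinear pulse and $j$ the $l$th linear one, we take $\kappa_{im}(u)=-u$ and $\kappa_{ij}(u)=\zeta F_l(-u)$. Then $u_i=\zeta F_l(u_j-u_i)+\mu D$.
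\item The outputs are the linear combinations of the nonlinear pulses with coefficients $\mathbf v_l/\zeta$, again up to the shift $\mu D$.
\end{itemize}
For small $\zeta$ we have $G_i'\le-\min(\mu,\frac12)$ on $\R$. The new deviations are therefore well-defined smooth functions of $(\xi,D)$. As $\zeta\to0$ and $\mu/\zeta\to0$, the new outputs minus $u_m$ converge in $C^k$ to \eqref{eq:ridge}. Fix $\zeta$ and $\mu$ so that the total error is less than $\epsilon_1$. Then fix $Y>8$ so that all new deviations have modulus less than $Y/8$.

The map $A$ defined below lists these deviations up to a common shift. Hence, after the translation of time, all deviations in a history allowed in (ii) have modulus less than $Y/2$.

\emph{Step 2: one kernel for all pairs of pulses.} Choose $1,\alpha_1,\dots,\alpha_m$ rationally independent, and put $\alpha_0=0$. For $0\le i\le m$ and $1\le j\le m$ with $i\ne j$, let $\ell_{ij}\in(0,1)$ be $\alpha_i-\alpha_j$ modulo $1$. These lags are distinct. Take $\max\ell_{ij}<T_0'<T_0<1$. Let $\chi$ be smooth and even, equal to $1$ on $[0,Y]$ and to $0$ on $[2Y,\infty)$, with $\chi'<0$ in between.

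We define a smooth function $\kappa$ on $[0,\infty)$. In the \emph{windows} $|u|\le2Y$ we set
\begin{align*}
\kappa(\ell_{ij}+\delta u)&=1-\chi(u)+\chi(u)\Big[\frac1{2(m-1)}+\delta\,\kappa_{ij}(u)\Big]\qquad(i\ge1),\\
\kappa(\ell_{0j}+\delta u)&=1+\chi(u).
\end{align*}
Elsewhere $\kappa$ equals $1$ on $[0,T_0']$, decreases to $0$ on $[T_0',T_0]$, and vanishes afterwards. For small $\delta$ the windows are disjoint, and the brackets lie in $(0,1)$ for $|u|\le4Y$. Put $\vartheta=\delta\mu$.

Consider first instantaneous pulses: a pulse is emitted when $w$ reaches $0$, and a pulse emitted at $t_j$ adds $\kappa(t-t_j)$ to $h$. We follow one cycle by induction on its pulses. For small $\delta$ there are three kinds of times.

(a) Suppose $t$ is farther than $3Y\delta$ from every $\alpha_i$ modulo $1$. If the age of pulse $j'$ lies in the window $(i,j)$, then $t$ is within $\frac52Y\delta$ of $\alpha_{j'}+\alpha_i-\alpha_j$ modulo $1$, so $j'\ne j$. By rational independence this number determines the unordered pair $\{i,j'\}$. Hence at most two pulses have their age in a window. At most $m$ pulses are younger than $T_0$, and at least $m-1$ are younger than $T_0'$. Therefore $m-3\le h\le m+2$, which gives $w<0$ and $h<3m/2$.

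(b) Suppose $t=\alpha_i+\delta u$ with $i\ge1$ and $|u|\le3Y$. Until pulse $i$ is emitted, $h$ is the sum over $j\ne i$ of $\kappa(\ell_{ij}+\delta(u-\hat u_j))$. Each term is at least the corresponding bracket. Thus $w\le-\delta G_i(u)$, with equality near the root $u_i$, because $|u_i-\hat u_j|<Y$. So pulse $i$ is emitted exactly at $u=u_i$, at a simple zero of $w$. Afterwards its own contribution $1>\theta_D$ keeps $w$ negative. Throughout, $h\le m$.

(c) Suppose $t=\delta u$ or $t=1+\delta u$, with $|u|\le3Y$. Then $h=m+\sum_j\chi(u-\hat u_j)$. This is nondecreasing for $u\le0$ and nonincreasing for $u\ge0$. Since the $\hat u_j$ differ by less than $Y$, its derivative does not vanish where $m<h<2m$. It crosses $3m/2$ once upward and once downward.

The downward crossing near time $1$ is thus a smooth function of the new deviations, and $T=1+O(\delta)$. We fix $\delta$, and let $A(\xi)$ consist of the new deviations seen from that crossing, together with $e=0$. Since $B$ ignores a common shift, step 1 gives (i).

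\emph{Step 3: pulses of positive length.} Let $K$ be $\kappa/\omega$ multiplied by a smooth nondecreasing cutoff that vanishes on $[0,\omega-\omega^3]$ and equals $1$ on $[\omega,\infty)$. A pulse with onset $t_j$ and length $\omega d_j$, where $d_j=1+O(\sqrt\omega)$, contributes to $h$ at ages beyond $3\omega$ the amount
\[
\int_0^{d_j}\kappa(t-t_j-\omega t')\,dt'=\kappa(t-t_j)+O(\sqrt\omega).
\]
This estimate holds with all derivatives in $(t,t_j,e_j)$. Let $w^{\rm ext}$ be $w$ computed from the pulses preceding pulse $i$. By step 2, the onset $t_i$ is a simple zero of $w^{\rm ext}$, with slope bounded below, and it converges in $C^k$ to its value for instantaneous pulses.

It remains to find the end of pulse $i$. Put $g_0=\int_0^\omega K\le\omega^2$. Up to age $\omega-\omega^3$ the pulse does not inhibit itself, and up to age $\omega$ it does so by at most $g_0$. Since $w^{\rm ext}$ grows linearly, $w$ stays positive. At age $\omega d$ with $d\ge1$ we have
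\[
w=w^{\rm ext}(t_i+\omega d)-g_0-(d-1).
\]
This has a simple zero $d_i=1+O(\omega)$, and the estimate holds in $C^k$ because $w^{\rm ext}(t_i)=0$. The new coordinate $e_i$ is therefore $O(\sqrt\omega)$. After the pulse ends, its contribution to $h$ keeps increasing at rate $1/\omega$ until it exceeds $1-\omega^2$, and stays above this value for the rest of the interval (b). No other zero of $w$ occurs there. The induction continues to the next pulse, and (ii) follows.
\end{proof}

\subsection{A finite cascade can replace the delay}
Let $\varphi(v)=1/(1+e^{-v})$. Following the classical linear chain trick, we consider
\begin{equation}\label{eq:cascade}
\dot q_1=\nu(\varphi(v)-q_1),\qquad \dot q_i=\nu(q_{i-1}-q_i)\quad(2\le i\le n),\qquad
v=\frac\beta D\Big(\theta_D-\sum_{i=1}^nK_iq_i\Big).
\end{equation}

\begin{proposition}\label{pro:cascade}
There are $n$ and positive constants $\nu,\beta,\vartheta,K_1,\dots,K_n,\epsilon'$ with the following property. For each $D\in\Delta$, every vector field that is $\epsilon'$-close to \eqref{eq:cascade} in $C^{r+1}([-2,2]^n)$ realizes, inside the open cube, a diffeomorphism $\varepsilon$-close to $f_D$ in $C^r$.
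\end{proposition}

\begin{proof}
Let $k=r+1$. We use lemma \ref{lem:pulses}, whose parameters will be fixed in step 3.

\emph{Step 1: the cascade with a sharp threshold.} Take $n=\lceil\nu T_0\rceil+1$ and $K_i=\nu^{-1}K((i-1)/\nu)$. Put $h=\sum K_iq_i$ and $w=\theta_D-h$, and replace $\varphi(v)$ by $\one_{\{w>0\}}$. Let $\mathsf C$ be the matrix of the linear part. The impulse response of $q_i$ is $\gamma_i(t)=\nu e^{-\nu t}(\nu t)^{i-1}/(i-1)!$. That of $h$ is the Sz\'asz approximation
\[
K^\nu(t)=\sum_iK_i\gamma_i(t)=\E[K(X/\nu)],\qquad X\sim\mathrm{Poisson}(\nu t).
\]
Its derivatives are the same averages of difference quotients of $K$. Hence $K^\nu\to K$ with all derivatives on compact sets as $\nu\to\infty$. Moreover $\|\mathsf C\|\le2\nu$, and for some $c_1>0$ and all large $\nu$,
\begin{equation}\label{eq:forget}
\|e^{t\mathsf C}\|=\mathbb P(X<n)\le e^{-c_1\nu}\qquad\text{for }t\ge(1+T_0)/2 .
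\end{equation}

Let $\hat A(s)\in[0,1]^n$ be the state produced by the history $s$: its $i$th coordinate is the integral of $\gamma_i(-t)$ over the pulses of $s$. The derivatives of $\hat A$ are bounded by powers of $\nu$. Start the cascade from
\[
q=\hat A(s)+\delta_3y_3,\qquad |y_3|\le1,\qquad \delta_3=e^{-c_1\nu/2}.
\]
Then $w$ solves \eqref{eq:relay} with history $s$ and kernel $K^\nu$, up to an additive term that tends to $0$ with all its derivatives in $(t,y_3)$. Apply the implicit function theorem at the $2m$ simple zeros in turn. Since $K^\nu(0)=0$, the function $w$ converges in $C^1$, and no other zero appears. So for large $\nu$ the cycle is regular. It ends with a history $\hat B(q)$, and as functions of $(s,y_3)$, $\hat B(q)$ and $T$ converge in $C^k$ to $\Psi(s)$ and $T(s)$. The state at time $T$ is
\begin{equation}\label{eq:return}
\cP(q)=\hat A(\hat B(q))+e^{T\mathsf C}q .
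\end{equation}

\emph{Step 2: smoothing.} Fix $\nu$ and let $\beta\to\infty$ in \eqref{eq:cascade}. Away from $w=0$ the vector field converges with all derivatives. Since $K_1=0$, the velocity $\dot w$ is a linear function of $q$ that does not depend on $\beta$, and it is nonzero near each crossing of $w=0$. There we take $w$ as the independent variable. The term $\varphi(\beta w/D)$ becomes a given bounded function, converging in $L^1(dw)$ to $\one_{\{w>0\}}$. Gronwall's lemma, applied to the solution and its derivatives in the initial point, shows that the passage maps and passage times converge in $C^k$.

The return map to the hyperplane $\{h=3m/2\}$ therefore converges in $C^k$ to \eqref{eq:return}, and $h$ converges in $C^1$ along the orbits. For fixed $\beta$, both change little under a $C^k$-small perturbation of the vector field. From now on $\cP$ denotes the return map of such a perturbed field, while $\hat A$ and $\hat B$ are those of step 1.

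\emph{Step 3: the invariant manifold.} For $z\in M$ and $y=(y_1,y_2,y_3)$ in the unit ball of $W=\R^d\times\R^{2m}\times\R^n$, put
\begin{equation}\label{eq:lift}
\xi=z+\delta_1y_1,\qquad s=A(\xi)+\delta_2y_2,\qquad q=\hat A(s)+\delta_3y_3 .
\end{equation}
Define $Q(z,y)=(z',y')$ by $z'=f_D(\pr\,\xi)$ and
\[
y_1'=\frac{Bs-z'}{\delta_1},\qquad y_2'=\frac{\hat B(q)-A(Bs)}{\delta_2},\qquad y_3'=\frac{\cP(q)-\hat A(\hat B(q))}{\delta_3}.
\]
The quantities \eqref{eq:lift} attached to $(z',y')$ are then
\begin{equation}\label{eq:shift}
\xi'=Bs,\qquad s'=\hat B(q),\qquad q'=\cP(q).
\end{equation}
We can make $Q$ arbitrarily $C^k$-close to $(f_D(z),0)$ by choosing the parameters in the following order.
\begin{enumerate}
\item Take $\delta_1$ small, so that $z'$ is close to $f_D(z)$.
\item Apply lemma \ref{lem:pulses} with $\epsilon_1\ll\delta_1$, and take $\delta_2\le1$ with $\delta_2\|B\|\ll\delta_1$. Then $y_1'$ is small and $Bs\in\cN$.
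\item Take $\omega$ small and then $\nu$ large. Then $y_2'$ is small by step 1. For the sharp threshold, $y_3'=O(\nu^Ce^{-c_1\nu/2})$ in $C^k$, by \eqref{eq:forget} and \eqref{eq:return}.
\item Take $\beta$ large and then $\epsilon'$ small. By step 2, $y_3'$ remains small.
\end{enumerate}

Lemma \ref{lem:graph} gives $\sigma$, and a diffeomorphism $g$ that is $\varepsilon$-close to $f_D$ in $C^r$. Let $\iota(z)$ be the point $q$ attached to $(z,\sigma(z))$. By \eqref{eq:shift},
\[
\cP\circ\iota=\iota\circ g,\qquad f_D\circ\pr\circ B\circ\hat B\circ\iota=g^3 .
\]
The second identity shows that $\iota$ is an embedding. By the first, every point of $\iota(M)$ is a downward crossing of $\{h=3m/2\}$. A regular cycle that starts at such a crossing has no other one before $T$, so $T$ is the first return time to $\iota(M)$.

Every $q$ near $\iota(z)$ is attached to a point near $(z,\sigma(z))$, as one sees by varying $y_3$. Thus $\iota(M)$ is asymptotically stable for $\cP$ in $\R^n$, and the union of its orbits is asymptotically stable for the flow. Finally, adding a very small positive number to each $K_i$ in \eqref{eq:cascade} is a perturbation of size less than $\epsilon'/2$. After halving $\epsilon'$ we may therefore assume that all $K_i$ are positive.
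\end{proof}

\subsection{Noise can turn a neuron into a birth and death chain}
Fix wells $x_i$ and barriers $x_i^*$,
\[
x_{-1}<x_{-1}^*<x_0<x_0^*<\dots<x_{n-1}^*<x_n ,
\]
with positive weights $c_{-1},\dots,c_n$ and resistances $\varrho_{-1},\dots,\varrho_{n-1}$, which may depend continuously on $D$. Put $c=\sum c_i$. The \emph{chain} is the system
\begin{equation}\label{eq:chain}
\begin{gathered}
c_i\dot q_i=\jmath_{i-1}-\jmath_i\quad(0\le i\le n),\qquad a(q)=\frac JD\sum_{i=-1}^nS(x_i)c_iq_i,\\
\jmath_i=\varrho_i^{-1}e^{ax_i^*}\big(e^{-ax_i}q_i-e^{-ax_{i+1}}q_{i+1}\big)\quad(-1\le i<n),\qquad \jmath_n=0 .
\end{gathered}
\end{equation}
Here $c_iq_i$ is the mass in well $i$, and $q_{-1}$ is eliminated through $\sum c_iq_i=1$.

The barriers cut $\R$ into intervals $\Omega_i\ni x_i$. For $x\in\Omega_i\setminus\{x_i\}$, let $\Omega_i^x$ be the part of $\Omega_i$ that $x$ separates from $x_i$. For a positive density $\pi$, set
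\[
\cM(\pi)=\max_i\,\sup_{x}\ \pi(\Omega_i^x)\,\Big|\int_{x_i}^x\frac{dx'}{\pi(x')}\Big| .
\]
This quantity does not depend on the normalization of $\pi$. Muckenhoupt's inequality \cite{Muc} states that
\begin{equation}\label{eq:hardy}
\int_{\Omega_i}(\psi-\psi(x_i))^2d\pi\le4\,\cM(\pi)\int_{\Omega_i}\psi'^2d\pi .
\end{equation}

The next proposition is a form of Kramers' reduction that includes the feedback and controls derivatives. Its hypotheses involve only integrals of $\pi$ and $1/\pi$. This will allow us to superpose many chains in one potential.

\begin{proposition}\label{pro:kramers}
Suppose that for some $C_*>0$,
\begin{equation}\label{eq:smalla}
|a(q)|\le\big(4\sqrt{C_*}\big)^{-1}\qquad\text{on }[-4,4]^{n+1}.
\end{equation}
Given $k\ge1$ and $\epsilon'>0$, there is $\epsilon''>0$ with the following property. Let $D\in\Delta$, and let $\pi$ be a smooth positive probability density such that, in the bounded Lipschitz distance:
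\begin{enumerate}
\item[(H1)] $\pi$ is within $\epsilon''$ of $\sum_i(c_i/c)\,\delta_{x_i}$;
\item[(H2)] for some $R\ge1/\epsilon''$, the measure $dx/(R\pi(x))$ on $[x_{-1}-1,x_n+1]$ is within $\epsilon''$ of $\sum_i\varrho_i\,\delta_{x_i^*}$;
\end{enumerate}
and such that
\begin{enumerate}
\item[(H3)] $4\,\cM(\pi)\le C_*$.
\end{enumerate}
Then \eqref{eq:fp} has a locally invariant $C^{k+1}$ manifold parametrized by $q\in[-3,3]^{n+1}$. The vector field on it, multiplied by $R/c$, is $\epsilon'$-close in $C^k$ to \eqref{eq:chain}. A compact invariant set inside the open cube that is asymptotically stable for this vector field is asymptotically stable for \eqref{eq:fp}.
\end{proposition}

\begin{proof}
We write $o(1)$ for quantities that tend to $0$ with $\epsilon''$, the chain being fixed.

\emph{Step 1: test functions and spectrum.} Let $N_i\subset\Omega_i$ be a small fixed closed interval centered at $x_i$, and let $\langle\cdot\rangle_i$ be the $\pi$-average over $N_i$. For $-1\le i<n$ and $a\in\R$, put
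\[
\phi_i(x)=\langle\one_{(-\infty,x)}\rangle_i-\langle\one_{(-\infty,x)}\rangle_{i+1},\qquad
\psi_i^a(x)=\int_{-\infty}^x\frac{e^{-ax'}\phi_i(x')}{R\,\pi(x')}\,dx' .
\]
The function $\phi_i$ has compact support and values in $[0,1]$. It equals $1$ near $x_i^*$ and vanishes near the other barriers. By (H1) and (H2),
\begin{equation}\label{eq:psi}
\psi_i^a=\varrho_ie^{-ax_i^*}\one_{(x_i^*,\infty)}+o(1)\qquad\text{in }L^2(\pi),
\end{equation}
with all derivatives in $a$, locally uniformly. Also $\|(\psi_i^0)'\|^2=O(1/R)$.

By the min-max principle, the span of $1$ and the $\psi_i^0$ provides $n+2$ spectral values of $\cL$ that are $o(1)$. By \eqref{eq:hardy}, $\|\psi\|^2\le C_*\|\psi'\|^2$ when $\psi$ is orthogonal to the $n+2$ functions $\one_{\Omega_i}$. So these values are eigenvalues, and the rest of the spectrum lies in $[1/C_*,\infty)$. Let $\Pi$ be the spectral projection on the small eigenvalues, and $W=\ker\Pi$. Then
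\begin{equation}\label{eq:spec}
\|\Pi\cL\|+\|\Pi\cB\|+\max_i\|(1-\Pi)\one_{\Omega_i}\|=o(1).
\end{equation}
The last term is controlled by \eqref{eq:psi} and $\|(1-\Pi)\psi_i^0\|^2\le C_*\|(\psi_i^0)'\|^2$.

Every $\rho$ of mean one can thus be written uniquely as
\[
\rho=E(q)+y,\qquad E(q)=\Pi\sum_{i=-1}^n\frac{c_iq_i}{\pi(\Omega_i)}\one_{\Omega_i},\qquad y\in W .
\]
This affine change of variables and its inverse are uniformly bounded. By (H1), $\|S-\sum S(x_i)\one_{\Omega_i}\|=o(1)$. With \eqref{eq:spec}, this gives $a(\rho)=a(q)+o(1)$ as affine functions of $(q,y)$.

\emph{Step 2: the slow modes hardly force the fast ones.} We claim that
\begin{equation}\label{eq:forcing}
\|(1+\cL)^{-3/4}\cB E(q)\|=o(1)\qquad\text{for bounded }q .
\end{equation}
If $\psi$ is in the domain of $\cL$, then $\pi(x)\psi'(x)=-\int_{-\infty}^x\cL\psi\,d\pi$, so $|\pi\psi'|\le\|\cL\psi\|$. For any neighborhood $O$ of the wells, of Lebesgue measure $|O|$,
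\[
\int|\psi'|\,d\pi\le|O|\,\|\cL\psi\|+\pi(\R\setminus O)^{1/2}\|\psi'\| .
\]
By (H1), $\int|\psi'|d\pi\le o(1)\|(1+\cL)\psi\|$. Since $E(q)$ is a bounded step function up to $o(1)$ in $L^2(\pi)$, duality gives $\|(1+\cL)^{-1}\cB E(q)\|=o(1)$. Interpolation with $\|(1+\cL)^{-1/2}\cB\|\le1$ proves \eqref{eq:forcing}.

\emph{Step 3: the slow manifold.} Let $\chi(q)$ be a cutoff with values in $[0,1]$, equal to $1$ on $[-3,3]^{n+1}$ and supported in $(-4,4)^{n+1}$. Multiply the equation for $q$ by $\chi$, replace the equation for $y$ by
\[
\dot y=-\cL y+\chi(q)\,a(\rho)\,(1-\Pi)\cB\rho ,
\]
and regard $q$ as a point of the torus $\T=\R^{n+1}/8\mathbb Z^{n+1}$. We compare this system with
\begin{equation}\label{eq:model}
\dot q=0,\qquad \dot y=-\cL y+\alpha\,(1-\Pi)\cB y,\qquad \alpha=\chi(q)a(q).
\end{equation}
For complex $\alpha$ with $|\alpha|\le(2\sqrt{C_*})^{-1}$,
\[
\tfrac12\tfrac d{dt}\|y\|^2\le-\|y'\|^2+|\alpha|\,\|y\|\,\|y'\|\le-\|y\|^2/(2C_*).
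\]
The propagator is holomorphic in $\alpha$. By \eqref{eq:smalla} and Cauchy's estimates, the time-$t_0$ map of \eqref{eq:model} is $O(e^{-t_0/(2C_*)})$-close to $(q,y)\mapsto(q,0)$ in $C^{k+2}(\T\times\Ball)$.

By steps 1 and 2, the right-hand sides of the two systems differ by $o(1)$ in $C^{k+2}(\T\times2\Ball)$, when the second component is measured by $\|(1+\cL)^{-3/4}\cdot\|$. We have $\|e^{-t\cL}(1+\cL)^{3/4}\|\le C(1+t^{-3/4})$. Duhamel's formula and the singular Gronwall lemma \cite[Lemma 7.1.1]{Hen} then show that on $[0,t_0]$ the solutions, and their first $k+2$ derivatives in the initial data, differ by $o(1)$.

Take $t_0$ large and then $\epsilon''$ small. Lemma \ref{lem:slow} gives an invariant graph $\rho(q)=E(q)+\sigma(q)$, with $\|\sigma\|_{C^{k+1}}$ as small as we wish. It also gives the assertion on stability.

\emph{Step 4: the vector field on the graph.} Over $[-3,3]^{n+1}$ the cutoff is inactive. Test \eqref{eq:fp} at a given time against $\psi_i^a$, where $a=a(\rho)$. Since $\rho'-a\rho=e^{ax}(e^{-ax}\rho)'$, we obtain the exact identity
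\[
R\int\psi_i^a\,\dot\rho\,d\pi=-\int(e^{-ax}\rho)'\phi_i\,dx=\langle e^{-ax}\rho\rangle_i-\langle e^{-ax}\rho\rangle_{i+1}.
\]
On the graph $\dot\rho=\partial_q\rho(q)\,\dot q$, so these are $n+1$ linear equations for $R\dot q$. Use \eqref{eq:psi}, \eqref{eq:spec} and (H1). Up to errors $o(1)+O(\|\sigma\|_{C^{k+1}})$ in $C^k$, their coefficients and right-hand sides are those of
\[
\varrho_ie^{-a(q)x_i^*}\sum_{j>i}c_j\,R\dot q_j=c\,\big(e^{-a(q)x_i}q_i-e^{-a(q)x_{i+1}}q_{i+1}\big),\qquad -1\le i<n .
\]
This system is triangular and invertible. Its solution $(R/c)\dot q$ is the vector field \eqref{eq:chain}, which proves the proposition.
\end{proof}

\subsection{The chain can imitate the cascade}
In a cascade, signals travel in one direction only. We obtain this from rapidly decreasing weights $c_i$, and we compensate for them by rapidly increasing firing rates $S(x_i)$. The feedback is very weak, and it acts only across one very long gap, between the wells $x_{-1}$ and $x_0$.

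\begin{lemma}\label{lem:chain}
Let $U^\circ$ be smooth and equal to $U_0$ outside a compact set, and let $X\in\R$. There are a chain with $x_n<X$ and constants $C_*,\epsilon'>0$ such that, for all $D\in\Delta$:
\begin{enumerate}
\item[(i)] $c_{-1}=e^{\beta\vartheta}e^{-\beta/(2D)}$, and the other data do not depend on $D$;
\item[(ii)] condition \eqref{eq:smalla} holds, and $4\,\cM(e^{-U^\circ/D})\le C_*-1$;
\item[(iii)] every vector field $\epsilon'$-close to \eqref{eq:chain} in $C^{r+2}([-3,3]^{n+1})$ realizes, inside the open cube, a diffeomorphism $\varepsilon$-close to $f_D$ in $C^r$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take the constants of proposition \ref{pro:cascade}, with $v$ as in \eqref{eq:cascade}, and set $c_{-1}=e^{-\beta\theta_D/D}$. For $\varsigma>0$, consider
\begin{equation}\label{eq:tikh}
\varsigma c_{-1}\,\dot q_0=1-q_0-e^{-v}q_0,\qquad \dot q_i=\nu(q_{i-1}-q_i)\quad(1\le i\le n).
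\end{equation}
We first show that \eqref{eq:tikh} has property (iii) when $\varsigma$ is small. Put $y=q_0-\varphi(v)$, and use the time $t/(\varsigma c_{-1})$. For $\varsigma$ small, a small perturbation of \eqref{eq:tikh} becomes a $C^{r+2}$-small perturbation of
\[
\dot q_i=0\quad(1\le i\le n),\qquad \dot y=-(1+e^{-v})\,y .
\]
Multiply $e^{-v}$ and the perturbation by a cutoff equal to $1$ on $[-2,2]^n$ and supported in $(-3,3)^n$, and pass to a torus. Lemma \ref{lem:slow}, with a large $t_0$, gives an attracting invariant graph $y=\sigma(q_1,\dots,q_n)$, with $\sigma$ small in $C^{r+1}$. In the original time, the vector field on this graph is $C^{r+1}$-close to \eqref{eq:cascade}. Proposition \ref{pro:cascade} gives the claim. We fix $\varsigma$. It now suffices to approximate \eqref{eq:tikh} by chains satisfying (i) and (ii).

Decreasing $X$, we may assume that $X\le\tau I$ and that $U^\circ=U_0$ on $(-\infty,X]$. Let $\eta>0$ be small, and in particular less than every ratio $K_{i+1}/K_i$. For small $s_0>0$, the equations
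\[
S(x_i)=s_0K_i\eta^{-i}\qquad(1\le i\le n)
\]
define points $x_1<\dots<x_n<X$. For $x_0<x_1$, put
\[
L=\sqrt{|x_0|/S(x_0)},\qquad x_{-1}=x_0-L,\qquad c_0=1,\qquad \varrho_{-1}=\varsigma,
\]
\[
c_i=\frac{\beta\,\eta^i}{|J|Ls_0},\qquad \varrho_{i-1}=\frac1{\nu c_i}\qquad(1\le i\le n).
\]
Take each $x_i^*$ in $(x_i,x_{i+1})$, within distance $1$ of $x_i$, and so close to it that $U_0/D$ varies by at most $1$ on $[x_i,x_i^*]$.

Let $x_0\to-\infty$. By \eqref{eq:S}, both $LS(x_0)$ and $|x_0|/L$ tend to $0$. On bounded sets of $q$, with all derivatives,
\[
L\,a(q)\to-\frac\beta D\sum_{i=1}^nK_iq_i,\qquad\text{hence}\qquad c_{-1}e^{-La(q)}\to e^{-v}.
\]
Thus $a=O(1/L)$. In \eqref{eq:chain}, every exponent $a(x_i^*-x_i)$ or $a(x_i^*-x_{i+1})$ tends to $0$, except for $a(x_{-1}^*-x_0)=-La+o(1)$. Also $c_i\to0$ for $i\ge1$, so $\jmath_0\to0$ and $c_{-1}q_{-1}\to1-q_0$. The chain therefore converges to \eqref{eq:tikh}, with an extra term $-\nu\eta(q_i-q_{i+1})$ in the equations $1\le i<n$. Choosing $\eta$ small, then $s_0$, and then $|x_0|$ large gives (iii).

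For (ii), we check that $\cM(e^{-U^\circ/D})$ is bounded independently of $x_0$. To the right of a well $x_i$ with $i<n$, the product in its definition is at most $e/4$. To the left of any well, and to the right of $x_n$, it is at most
\[
\sup_{x<\tau I}\int_{-\infty}^xe^{-U_0/D}\int_x^{\tau I}e^{U_0/D}\qquad\text{and}\qquad
\sup_{x>x_n}\int_x^\infty e^{-U^\circ/D}\int_{x_n}^xe^{U^\circ/D},
\]
respectively. Both are bounded on $\Delta$, since the potentials are quadratic at infinity. We can thus fix $C_*$ before $x_0$, and \eqref{eq:smalla} holds for $|x_0|$ large.
\end{proof}

\subsection{The noise level can select the chain}\label{ssec:select}
We now prove theorem \ref{thm:main}. Each chain is written into the potential through very deep and very narrow wells and barriers. They dominate below a chosen noise level and are negligible above it. Let $\Delta_j=\{\lambda^2/2:\lambda\in\Lambda_j\}$. Starting from $U_0$, we construct potentials $U_j$ equal to $U_0$ outside a compact set.

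\emph{Adding one chain.} Apply lemma \ref{lem:chain} to the $j$th family, with $U^\circ=U_{j-1}$. Take $X\le-j$, and at distance at least $2$ to the left of all earlier wells. Let $\epsilon_j''$ be the tolerance given by proposition \ref{pro:kramers} for this chain, with $k=r_j+2$.

Choose $D_*>\max\Delta_j$, with $D_*<\min\Delta_{j-1}$ if $j\ge2$. For large $H$, let $\ell=e^{-H/D_*}$. Write $c_i=\tilde c_i\,e^{-E_i/D}$, where $E_{-1}=\beta/2$ and $E_i=0$ otherwise, so that $\tilde c_i$ does not depend on $D$. Let $\varpi\ge0$ be smooth, even, nonincreasing on $[0,\infty)$, supported in $[-1,1]$, and equal to $1$ exactly on $[-\frac12,\frac12]$. Define
\[
U_j(x)=U^\circ(x)-\sum_{i=-1}^n\big(H-E_i+U^\circ(x_i)\big)\,\varpi\Big(\frac{x-x_i}{\ell\,\tilde c_i}\Big)
+\sum_{i=-1}^{n-1}\big(H-U^\circ(x_i^*)\big)\,\varpi\Big(\frac{x-x_i^*}{\ell\,\varrho_i}\Big).
\]
Put $\Theta=\ell e^{H/D}$, which tends to infinity with $H$, uniformly on $\Delta_j$. By dominated convergence, the integral of $e^{-U_j/D}$ over the $i$th well is $c_i\Theta(1+o(1))$. Likewise the integral of $e^{U_j/D}$ over the $i$th barrier is $\varrho_i\Theta(1+o(1))$. Off the wells $U_j\ge U^\circ$, and off the barriers $U_j\le U^\circ$, so the remaining contributions are bounded. Hence (H1) and (H2) hold with $R=c\,\Theta^2$ and an error tending to $0$.

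On each $\Omega_i$, the function $U_j-U^\circ$ is nondecreasing as one moves away from $x_i$. The product in the definition of $\cM$ is a double integral of $\pi(x'')/\pi(x')$, where $x'$ lies between $x_i$ and $x''$. This ratio can only decrease when $U^\circ$ is replaced by $U_j$. Thus $4\,\cM(e^{-U_j/D})\le C_*-1$, which gives (H3).

\emph{Preserving the earlier chains.} If $j\ge2$, then uniformly for $D\ge\min\Delta_{j-1}$,
\begin{equation}\label{eq:invisible}
\int_\R\big|e^{\pm U_j/D}-e^{\pm U_{j-1}/D}\big|\,dx\le C\,\ell\,e^{H/D}\longrightarrow0\qquad\text{as }H\to\infty .
\end{equation}
For an earlier chain, at its own noise levels, the distances in (H1) and (H2) therefore change by $o(1)$. So does its constant $\cM$. Indeed, the modification lies in a fixed compact interval inside the leftmost $\Omega_i$ of that chain. For $x$ to the left of this interval, the first factor in $\cM$ (without normalization) is unchanged and bounded, and the second changes by $o(1)$. For the other $x$ to the left of the well, both factors are bounded and change by $o(1)$.

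We can therefore choose $H$ at each stage so that:
\begin{itemize}
\item for all $l\le j$, the potential $U_j$ satisfies the hypotheses of the $l$th chain with tolerance $\epsilon_l''/2$, all inequalities being strict uniformly on $\Delta_l$;
\item the integrals in \eqref{eq:invisible}, and the measure of the support of $U_j-U_{j-1}$, are at most $2^{-j}$.
\end{itemize}
If the sequence is finite, let $U$ be the last potential. Otherwise the supports of the modifications tend to $-\infty$, and $U=\lim U_j$ is smooth. Since $\min\Delta_j\to0$, estimate \eqref{eq:invisible} gives $e^{-U_j/D}\to e^{-U/D}$ in $L^1(\R)$ for every $D>0$. So $b=-U'-I$ is admissible, and (H1)--(H3) pass to the limit for every chain. Proposition \ref{pro:kramers} and lemma \ref{lem:chain}(iii) give the required realization for every $j$ and every $\lambda\in\Lambda_j$.

\emph{Positivity.} Along an orbit in $\cA$, the signed measure $\rho\pi$ is transported by the transition kernel of a diffusion, and this kernel has a positive density. Since $\rho$ has mean one, $\int\max(-\rho,0)\,d\pi$ decreases strictly along the orbit unless it is zero. This continuous function attains its maximum on the compact set $\cA$, and every point of $\cA$ has a past in $\cA$. The maximum is therefore zero. This completes the proof of theorem \ref{thm:main}.

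\section{Back to the finite network}\label{sec:network}
Our drifts are steep, so the usual coupling estimate for propagation of chaos gives poor constants, or none. The relative entropy method of Jabin and Wang \cite{JW} gives a bound that does not involve $b$.

\begin{proposition}
Let $b$ be admissible and $\lambda>0$, and let the $V_0^i$ be independent with the law of $\bar V_0$. Then
\[
\E\Big[\Big(\frac1N\sum_{j=1}^NS(V_t^j)-\E[S(\bar V_t)]\Big)^2\Big]\le\frac1N\,e^{J^2t/(2\lambda^2)} .
\]
\end{proposition}

\begin{proof}
Let $Z_t$ be the difference inside the square. Let $\mathcal H_t$ be the relative entropy on $[0,t]$ of the law of the network with respect to that of $N$ independent copies of $\bar V$. Girsanov's theorem gives $\mathcal H_t=\frac{J^2}{2\lambda^2}\int_0^tN\,\E[Z_s^2]\,ds$. For independent copies, Hoeffding's lemma shows that $e^{NZ_t^2}$ has expectation at most $\sqrt2$. The entropy inequality then gives $N\,\E[Z_t^2]\le\mathcal H_t+\log\sqrt2$, and Gronwall's lemma concludes.
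\end{proof}

The firing rate of a large enough network thus follows any orbit of our attractors for any prescribed number of cycles.

\begin{remark}
We claim no uniformity in time, and we do not use the uniform estimate stated in \cite[Theorem 1.1]{THF}. In the notation of that proof, the inequality $M_t\le K\int_0^te^{-(t-s)/\tau}M_s\,ds+\mathrm{const}$ gives a bound independent of $t$ only when $K\tau<1$.
\end{remark}

\section{Discussion}\label{sec:disc}

\subsection{The role of the noise}
The noise plays three parts in the construction. It moves neurons between wells that would otherwise trap them, so that the distribution of potentials stores the recent input. It enters the threshold $\theta_D$, through the balance between the depth and the width of one well, and the pulses read this threshold. It also determines which family of wells carries the mass. The Lyapunov function of proposition \ref{pro:zero} is no obstacle: the noiseless network is a gradient system for the metric $\sum_iS'(V^i)(dV^i)^2$, and additive noise is not the thermal noise of that metric.

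The absence of one-population oscillations observed in \cite{THF} thus depends on the linear leak. Within the class of smooth scalar neurons, the simplicity of the noiseless network excludes no robust return map at positive noise.

\subsection{Limitations and perspectives}
The theorem describes what the equations allow, and our drifts are not models of particular cells. They have narrow wells far below the firing threshold. The firing rates are small, and a cycle lasts a time of order $\Theta^2/D$. The attractors are local. We prove that $g_\lambda$ is close to $f_\lambda$ for each $\lambda$, but we do not study its regularity in $\lambda$. It would be interesting to know how much of this repertoire survives under a fixed bound on $b'$, and how the dimension of the attractors can grow with that bound.

\appendix
\section{Proofs of lemmas \ref{lem:graph} and \ref{lem:slow}}\label{app}

\emph{Lemma \ref{lem:graph}.} Write $Q=(Q_1,Q_2)$, and let $\sigma$ belong to the unit ball of $C^{k+1}(M,W)$. The map $g_\sigma=Q_1(\cdot,\sigma(\cdot))$ is $C\epsilon$-close to $f$ in $C^{k+1}$. For small $\epsilon$ it is a diffeomorphism whose inverse is bounded in $C^{k+1}$. The graph transform
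\[
\Gamma\sigma=Q_2(\cdot,\sigma(\cdot))\circ g_\sigma^{-1}
\]
therefore satisfies $\|\Gamma\sigma\|_{C^{k+1}}\le C\epsilon\le\frac12$. If $(z',y')=Q(z,y)$, then
\[
\|y'-\Gamma\sigma(z')\|\le\|Q_2(z,y)-Q_2(z,\sigma(z))\|+\|\Gamma\sigma(g_\sigma(z))-\Gamma\sigma(z')\|\le C\epsilon\,\|y-\sigma(z)\| .
\]
Taking $(z,y)$ on a second graph shows that $\Gamma$ is a contraction in $C^0$. The iterates $\Gamma^l0$ are Cauchy in $C^0$ and bounded by $C\epsilon$ in $C^{k+1}$. By interpolation they converge in $C^k$. The limit $\sigma$ and the map $g=g_\sigma$ have the stated properties, the last one by passing to the limit in the displayed inequality.

\emph{Lemma \ref{lem:slow}.} By lemma \ref{lem:graph}, the graph is exactly the set of points that have an infinite backward $\Phi_{t_0}$-orbit in $\T\times\Ball$. Such an orbit lies in the graph, hence in $\T\times\frac12\Ball$. For $0\le t\le t_0$, its image under $\Phi_t$ is again a backward orbit in $\T\times\Ball$. So the graph is invariant.

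Consider now an orbit with $\|y-\sigma(z)\|=\delta$ initially. At time $lt_0$ this distance is at most $2^{-l}\delta$. The base points at these times form a pseudo-orbit of $g$ with errors at most $C2^{-l}\delta$. An asymptotically stable compact set attracts a neighborhood of itself uniformly. Comparison with true orbits of $g$, over blocks of a fixed large length, shows that the pseudo-orbit stays close to the set if it starts close and $\delta$ is small. Since the errors tend to zero, the same comparison with longer blocks shows that it converges to the set. Continuity of $\Phi$ covers the intermediate times.

\end{document}
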